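\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Discrete and diffuse maximisers of Wasserstein quantiles]
{Discrete and diffuse maximisers of quantiles of the empirical Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

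\begin{abstract}
Call a law on the unit interval least favourable at level $\alpha$ if it
asymptotically maximises the $\alpha$-quantile of the Wasserstein distance to its
empirical measure. We ask when such a law is discrete, and show that this is governed
by the slope of the limiting density at the quantile. A negative slope forces finite
support. A positive slope forces the law to dominate a multiple of the uniform
distribution. The first case holds for every $\alpha>1/2$ and the second for all small
$\alpha$.

We also prove that a uniform distribution with added masses at the endpoints is not
least favourable at any level. It follows that the main theorem of Cohen, Tegn\'er and
Wiesel fails for every $\alpha\in(0,1/2]$.
\end{abstract}

\maketitle

\section{Notation and main results}

A distribution-free confidence ball must be wide enough for the worst sampling
distribution. For Wasserstein balls on $[0,1]$ the worst distribution is close to a fair
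coin at high confidence levels, and it turns out to be close to uniform at low ones.
This paper studies how it passes from discrete to diffuse.

Let $\mathfrak P([0,1])$ be the set of probability measures on $[0,1]$ with the weak
topology, and let $\U$ be the uniform distribution. For $\P\in\mathfrak P([0,1])$ with
distribution function $F_\P$, let $\hat\P_N$ be the empirical measure of $N$ independent
samples. Their $1$-Wasserstein distance is
\[
\W(\hat\P_N,\P)=\int_0^1|F_{\hat\P_N}(t)-F_\P(t)|\,dt,
\]
and we write $q_N(\P,\alpha)$ for its $\alpha$-quantile. By del Barrio, Gin\'e and
Matr\'an \cite{BGM}, $N^{1/2}\W(\hat\P_N,\P)$ converges in law to
\begin{equation}\label{eq:limit}
\int_0^1|B(F_\P(t))|\,dt,
\end{equation}
where $B$ is a standard Brownian bridge. Let $q(\P,\alpha)$ be the $\alpha$-quantile of
\eqref{eq:limit}. We call $\P$ \emph{least favourable at level} $\alpha\in(0,1)$ if it
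maximises $q(\cdot,\alpha)$. Such measures exist, and they are exactly the asymptotic
maximisers of $N^{1/2}q_N(\cdot,\alpha)$; see Lemma \ref{lem:uniform}.

Rates, concentration inequalities and limit laws for $\W(\hat\P_N,\P)$ are well
developed, see for example \cite{BL,DFM,FG,SM}. These results do not identify extremal
measures. That problem was posed by Cohen, Tegn\'er and Wiesel \cite{CTW}, whose
Theorem~1.1 states that at each level it suffices to consider the mixtures
\begin{equation}\label{eq:mixture}
\P^\lambda=\lambda\,\frac{\delta_0+\delta_1}{2}+(1-\lambda)\,\U,\qquad \lambda\in[0,1],
\end{equation}
with $\lambda\to1$ as $\alpha\uparrow1$ and $\lambda\to0$ as $\alpha\downarrow0$. In
this family the support jumps from two points to the whole interval, which suggests a
question: what decides whether a least favourable measure is discrete or diffuse? Our
first result gives the criterion.

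\begin{Theorem}\label{thm:1}
Let $\P$ be least favourable at level $\alpha\in(0,1)$ and put $x=q(\P,\alpha)$. Then
$\P$ has atoms at $0$ and at $1$, the variable \eqref{eq:limit} has a density $f$ which
is smooth on $(0,\infty)$, and the following hold.
\begin{enumerate}[(i)]
\item If $f'(x)<0$, then $\P$ has finite support. This case holds whenever $\alpha>1/2$.
\item If $f'(x)>0$, then $\P\ge c\,\U$ for some $c>0$. There is an absolute constant
$\alpha_0>0$ such that this case holds whenever $\alpha\le\alpha_0$.
\end{enumerate}
Moreover, any choice of least favourable measures converges weakly to $\U$ as
$\alpha\downarrow0$.
\end{Theorem}

At low levels, then, least favourable measures share the qualitative features of
\eqref{eq:mixture}. However, they are never of that form.

\begin{Theorem}\label{thm:2}
Let $p_0,p_1\ge0$ with $p_0+p_1<1$. Then $p_0\delta_0+p_1\delta_1+(1-p_0-p_1)\,\U$ is
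not least favourable at any level $\alpha\in(0,1)$.
\end{Theorem}

\begin{Cor}\label{cor}
There is $\alpha_1>1/2$ such that, for every $\alpha\in(0,\alpha_1]$,
\[
\lim_{N\to\infty}N^{1/2}\Big(\sup_{\P\in\mathfrak P([0,1])}q_N(\P,\alpha)
-\sup_{\lambda\in[0,1]}q_N(\P^\lambda,\alpha)\Big)>0 .
\]
\end{Cor}

\begin{Rem}
Corollary \ref{cor} contradicts \cite[Theorem 1.1]{CTW}. The proof of
\cite[Proposition 2.2]{CTW} treats the Gaussian integral (2.1) of that paper as
symmetric in the interior masses $p_2,\dots,p_{n-1}$. But permuting the increments of
the bridge does not preserve the domain of integration. We use no result of \cite{CTW}.
\end{Rem}

Some of our ideas have precedents. Comparing a threshold with the mode of a density is
central to the work of Bock, Diaconis, Huffer and Perlman \cite{BDHP} and of Sz\'ekely
and Bakirov \cite{SB} on weighted sums of independent gamma variables. Finitely
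supported optimisers are familiar from Smith's theorem on channel capacity \cite{Smith}.
Carrillo, Figalli and Patacchini \cite{CFP} obtain them for interaction energies from the
second variation at nearby support points, as we do in Proposition \ref{prop:finite}.
Airy functions were used for $\int_0^1|B|$ by Shepp \cite{Shepp} and Rice \cite{Rice};
see the survey of Janson \cite{Janson}.

Section \ref{sec:slope} derives optimality conditions and proves the two implications of
Theorem \ref{thm:1}. Section \ref{sec:low} finds the sign of $f'(x)$ at high and low
levels. Section \ref{sec:airy} proves Theorem \ref{thm:2} by continuing the first order
condition to complex times. Section \ref{sec:outlook} proves Corollary \ref{cor} and
states what remains open. Throughout, $c$ and $C$ are positive constants that may change
from line to line, and $\Phi$ is the standard normal distribution function.

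\section{Brownian bridge approximation and the slope of the density}\label{sec:slope}

Let $\mu$ be the image of $\U$ under $F_\P$. Then \eqref{eq:limit} equals
\[
X_\mu=\int|B_u|\,\mu(du),
\]
which is linear in $\mu$. Since $F_\P$ is a quantile function of $\mu$, the map
$\P\mapsto\mu$ is a homeomorphism of $\mathfrak P([0,1])$. We call $\mu$ least
favourable if $\P$ is. The measure $\P$ has finite support if and only if $\mu$ does, and
it has atoms at both $0$ and $1$ if and only if $\supp\mu\subset(0,1)$. If $\mu\le C\,\U$,
then $\P\ge C^{-1}\U$, because $t-s\le\mu([F_\P(s),F_\P(t)])$ for $s<t$.

We write $\Prob$ and $\E$ for probability and expectation under the law of the bridge,
and set $G_\mu(y)=\Prob(X_\mu\le y)$. We use the following form of Ehrhard's inequality.

\begin{Lem}[Ehrhard \cite{Ehrhard}]\label{lem:ehrhard}
Let $X$ be a continuous seminorm of a centred Gaussian element of a separable Banach
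space, and suppose $X$ is not almost surely zero. Then $y\mapsto\Phi^{-1}(\Prob(X\le y))$
is finite and concave on $(0,\infty)$.
\end{Lem}

So, unless $X_\mu=0$, the function $G_\mu$ is continuous, strictly increasing and
log-concave on $(0,\infty)$, and its derivative is positive wherever it exists. In this
case $G_\mu(0)=0$ as well, since $X_\mu\ge|\int B\,d\mu|$.

\begin{Lem}\label{lem:uniform}
For $\alpha\in(0,1)$ the function $q(\cdot,\alpha)$ is continuous, and
$N^{1/2}q_N(\cdot,\alpha)$ converges to it uniformly on $\mathfrak P([0,1])$.
\end{Lem}

\begin{proof}
The variable $N^{1/2}\W(\hat\P_N,\P)$ has the law of $\int|\beta_N|\,d\mu$, where
$\beta_N$ is the uniform empirical process. By Donsker's theorem we may assume that
$\beta_N\to B$ uniformly, almost surely. If $\mu_N\to\mu$ weakly, then both
$\int|\beta_N|\,d\mu_N$ and $X_{\mu_N}$ tend to $X_\mu$. Their quantiles converge,
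because $X_\mu$ is either zero or has a strictly increasing distribution function on
$[0,\infty)$. Compactness of $\mathfrak P([0,1])$ gives uniformity.
\end{proof}

If $\mu$ is least favourable with quantile $x$, then $x>0$ and
\begin{equation}\label{eq:min}
G_\mu(x)=\alpha\le G_{\mu'}(x)\qquad\text{for all }\mu'\in\mathfrak P([0,1]).
\end{equation}
To differentiate \eqref{eq:min} we need regularity that holds for arbitrary $\mu$.

\begin{Lem}\label{lem:block}
Let $\beta$ be a Brownian bridge on $[0,3]$ from $y_0$ to $y_1$, and let
$Y=\int|\beta|\,d\nu$ for a finite measure $\nu$ with $\nu([1,2])\ge m>0$. There is an
absolute constant $C$ such that, for $z\neq0$ with $\Re z\ge0$,
\[
|\E e^{-zY}|\le C(1+|y_1-y_0|)\,(m|z|)^{-1/4}.
\]
\end{Lem}

\begin{proof}
Put $\delta=(m|z|)^{-1/2}$. We may assume $\delta\le1/2$. Choose an interval
$J\subset[1,2]$ of length $\delta$ with $\nu(J)\ge m\delta/2$, and let $J^*$ be the
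concentric closed interval of length $3\delta$. For any $h$ with $h(0)=h(3)=0$ and
$\int h'^2=1$ we can write
\begin{equation}\label{eq:CM}
\beta=Zh+R,\qquad Z\text{ standard normal and independent of the process }R.
\end{equation}

First take $h$ equal to $1/2$ on $[1/2,5/2]$. Then $\beta$ has a zero in $J^*$ only if
$-Z/2$ lies in the interval $R(J^*)$, whose length is the oscillation of $\beta$ on $J^*$.
This has probability at most $C(1+|y_1-y_0|)\sqrt\delta$.

Next take for $h$ the trapezoid supported on $J^*$ and equal to $\sqrt{\delta/2}$ on
$J$. Given $R$, the values of $Z$ for which $\beta>0$ on $J^*$ form an interval, and so do
those for which $\beta<0$ on $J^*$. On each of these intervals $Y$ is affine in $Z$, with
slope of modulus at least $cm\delta^{3/2}$. As $|e^{-zY}|\le1$, integration by parts in
$Z$ bounds their contribution by $C/(|z|m\delta^{3/2})=C\sqrt\delta$.
\end{proof}

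For $A\subset(0,1)$ with $|A|\le2$, let $\E^A$ be the expectation for the bridge
conditioned to vanish on $A$. A \emph{weight} is a variable $Y=\eta(B_s,B_t)$, where
$s,t\in[0,1]$ and $\eta$ is Borel, locally bounded and positively homogeneous of degree
$d\in\{0,1,2\}$.

\begin{Lem}\label{lem:smooth}
Let $\mathcal M\subset\mathfrak P([0,1])$ be a family whose members either all have at
most $n$ support points, or all dominate one measure with infinite support. For
$\mu\in\mathcal M$ and a weight $Y$, the signed measure $\E^A[Y;X_\mu\in dx]$ has a smooth
density $D^A_\mu[Y]$ on $(0,\infty)$, and
\[
|\partial_x^kD_\mu^A[Y](x)|\le C\,(\E^AY^2)^{1/2},
\]
where $C$ depends only on $\mathcal M$, $k$ and a positive lower bound for $x$.
\end{Lem}

\begin{proof}
In the first case, the values of $B$ on $\supp\mu\cup\{s,t\}$ are a linear image of a
standard Gaussian vector in $\R^{n+2}$. Write this vector as $r\omega$ in polar
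coordinates. Then $X_\mu=rT(\omega)$ and $Y=r^dS(\omega)$, so
\[
D^A_\mu[Y](x)=x^{-1}\E[S\,\psi(x/T);\,T>0],\qquad \psi(r)=c_nr^{n+2+d}e^{-r^2/2}.
\]
The claim follows because each function $r^j\psi^{(j)}(r)$ is bounded.

In the second case, fix any $l$ and choose $l+4$ disjoint closed intervals in $(0,1)$
whose middle thirds are charged by the dominated measure. At least $l$ of them avoid
$A\cup\{s,t\}$. Given the path outside these $l$ intervals, the pieces inside are
independent bridges. Lemma \ref{lem:block}, scaling and the Cauchy--Schwarz inequality
give
\[
|\E^A[Ye^{i\xi X_\mu}]|\le C_l\,(\E^AY^2)^{1/2}(1+|\xi|)^{-l/4}.
\]
Now apply Fourier inversion.
\end{proof}

We shall often use the following consequence of the Arzel\`a--Ascoli theorem: if measures
as in Lemma \ref{lem:smooth} converge weakly and $\E^AY^2$ stays bounded, then their
densities converge with all derivatives, locally uniformly on $(0,\infty)$.

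We omit $A$ when it is empty. Given $\mu$ and $x>0$, put $f=D_\mu[1]$ and define the
\emph{profile}
\[
\phi(u)=D_\mu[\,|B_u|\,](x)=f(x)\,\E\big[\,|B_u|\;\big|\;X_\mu=x\big],\qquad u\in[0,1].
\]
It is continuous, vanishes at $0$ and $1$, and satisfies $\int\phi\,d\mu=xf(x)$.

\begin{Prop}\label{prop:first}
Let $\mu$ be least favourable with quantile $x$. Then $\phi\le xf(x)$, with equality on
$\supp\mu$. In particular $\supp\mu\subset(0,1)$.
\end{Prop}

\begin{proof}
Let $\mu_\epsilon=\mu+\epsilon\nu$ range over a family as in Lemma \ref{lem:smooth}. Then
\begin{align}
\partial_\epsilon G_{\mu_\epsilon}(x)&=-\int D_{\mu_\epsilon}[\,|B_s|\,](x)\,\nu(ds),
\label{eq:var1}\\
\partial_\epsilon^2G_{\mu_\epsilon}(x)&=\iint\partial_xD_{\mu_\epsilon}[\,|B_sB_t|\,](x)
\,\nu(ds)\,\nu(dt).\label{eq:var2}
\end{align}
Indeed, after integration against a test function of $x$ these follow by differentiating
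under the expectation. They hold pointwise because the right-hand sides are continuous in
$(\epsilon,x)$.

Take $\nu=\delta_u-\mu$ and $0\le\epsilon\le1/2$. Then \eqref{eq:min} and \eqref{eq:var1}
give $\phi(u)\le\int\phi\,d\mu$. So equality holds $\mu$-almost everywhere, and on
$\supp\mu$ by continuity. Finally $\phi(0)=\phi(1)=0<xf(x)$.
\end{proof}

\begin{Prop}\label{prop:finite}
Let $\mu$ be least favourable with quantile $x$. If $\supp\mu$ is infinite, then
$f'(x)\ge0$.
\end{Prop}

\begin{proof}
Let $u<v$ be support points, and let $\nu$ be the difference of the normalised
restrictions of $\mu$ to small neighbourhoods of $v$ and of $u$. Small $\epsilon$ of
either sign is admissible, so \eqref{eq:var2} is nonnegative at $\epsilon=0$. Shrinking
the neighbourhoods gives
\begin{equation}\label{eq:second}
\partial_xD_\mu\big[(|B_v|-|B_u|)^2\big](x)\ge0 .
\end{equation}
Choose support points $u_n<v_n$ with a common limit, which lies in $(0,1)$, and set
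\[
Z_n=\frac{B_{v_n}-B_{u_n}}{\sqrt{v_n-u_n}},\qquad
Y_n=\frac{(|B_{v_n}|-|B_{u_n}|)^2}{v_n-u_n}.
\]
Then $0\le Y_n\le Z_n^2$, and $Y_n=Z_n^2$ with probability tending to one. As
$\operatorname{Cov}(Z_n,B_t)\to0$ for all $t$, the pair $(Z_n,B)$ converges in law to
$(Z,B)$ with $Z$ an independent standard normal variable. Hence $\E Y_n^2\le3$, and
$\E[Y_n;X_\mu\in\cdot\,]$ converges weakly to the law of $X_\mu$. Therefore
$f'(x)=\lim_n\partial_xD_\mu[Y_n](x)\ge0$ by \eqref{eq:second}.
\end{proof}

The opposite implication rests on an identity in which $f'(x)$ appears as the coefficient
of $\mu$ itself. The computation is the double commutator familiar from Ehrenfest's
theorem in quantum mechanics.

\begin{Lem}\label{lem:ehrenfest}
Let $\supp\mu\subset(0,1)$ and $x>0$. As distributions on $(0,1)$,
\begin{equation}\label{eq:ehrenfest}
\phi''=f'(x)\,\mu+\zeta(u)\,du,\qquad|\zeta(u)|\le C\int|u-s|^{-1/2}\mu(ds),
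\end{equation}
where $C$ is uniform for $u$ in compact subsets of $(0,1)$.
\end{Lem}

\begin{proof}
Fix $\theta>0$, and put $H=e^{-\theta X_\mu}$ and $\hat\phi(u)=\E[|B_u|H]$.

Suppose first that $\mu$ has finite support. If $u$ is not an atom, the Markov property
factorises the density of $\E[H;B_u\in dy]$ as $l(u,y)r(u,y)$, where the factors come from
$[0,u]$ and $[u,1]$. Both are even in $y$ with Gaussian decay, and $l_u=l_{yy}/2$,
$r_u=-r_{yy}/2$. Integrating by parts in $\hat\phi=2\int_0^\infty ylr\,dy$ gives
\begin{align*}
\hat\phi'(u)&=\int_0^\infty(lr_y-l_yr)\,dy,\\
\hat\phi''(u)&=-\frac12\int_0^\infty(l_{yy}r-2l_yr_y+lr_{yy})_y\,dy=\frac12(lr)_{yy}(u,0).
\end{align*}
At an atom $u$ of mass $m$ we have $l(u+,y)=e^{-\theta m|y|}l(u-,y)$ and
$r(u-,y)=e^{-\theta m|y|}r(u+,y)$. By the first formula, $\hat\phi'$ jumps there by
$2\theta m\int_0^\infty lr\,dy=\theta m\,\E H$.

Let $h_u$ be the tent function on $[0,1]$ with peak $h_u(u)=1$. Given $B_u=y$, the bridge
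is $yh_u$ plus a bridge conditioned to vanish at $u$. Let $g(u)$ and $g(u,s)$ be the
densities at the origin of $B_u$ and of $(B_u,B_s)$. Differentiating twice in $y$ and
using $|\cdot|''=2\delta_0$, we obtain
\begin{equation}\label{eq:hat}
\hat\phi''=\theta\,\E[H]\,\mu+\hat\zeta(u)\,du,
\end{equation}
where
\begin{align*}
\hat\zeta(u)={}&-\frac{g(u)\,\E^{\{u\}}H}{2u(1-u)}
-\theta\int h_u(s)^2g(u,s)\,\E^{\{u,s\}}[H]\,\mu(ds)\\
&+\frac{\theta^2g(u)}2\iint h_u(s)h_u(t)\,\E^{\{u\}}[\sgn(B_sB_t)H]\,\mu(ds)\,\mu(dt).
\end{align*}
Note that $h_u(s)^2g(u,s)\le C|u-s|^{-1/2}$, locally uniformly in $u$.

For general $\mu$, take finitely supported $\mu_n\to\mu$. Since
$\E^A|B_s-B_t|\le|s-t|^{1/2}$, we have $\E^A|X_{\mu_n}-X_\mu|\to0$ uniformly in $A$. After
integration against a test function of $u$, the integrands in $\hat\zeta$ are bounded
continuous functions of $s$ and of $(s,t)$. So \eqref{eq:hat} passes to the limit.

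Finally, invert the Laplace transform in $\theta$. Each term $\theta^k\E^A[YH]$ becomes
$\partial_x^kD_\mu^A[Y](x)$ on $(0,\infty)$. By Lemma \ref{lem:smooth} these functions
are bounded and continuous in $x$, locally in $x$ and uniformly in $u,s,t$. This proves
\eqref{eq:ehrenfest} for every $x>0$.
\end{proof}

\begin{Prop}\label{prop:diffuse}
Let $\mu$ be least favourable with quantile $x$. If $f'(x)>0$, then $\mu\le C\,\U$.
\end{Prop}

\begin{proof}
Let $u\in\supp\mu$ and let $r>0$ be small. By Proposition \ref{prop:first},
\[
0\ge\phi(u+r)+\phi(u-r)-2\phi(u)=\int(r-|t-u|)^+\,\phi''(dt).
\]
Together with \eqref{eq:ehrenfest} and $f'(x)>0$, this gives
\[
\mu\big([u-\tfrac r2,u+\tfrac r2]\big)\le C\int_{u-r}^{u+r}|\zeta(t)|\,dt
\le Cr\int(r+|u-s|)^{-1/2}\mu(ds).
\]
Let $m(r)$ be the largest mass of an interval of length $r$. Splitting the last integral
dyadically, we find
\[
m(r/2)\le Cr\sum_{k\ge0,\ 2^kr\le2}(2^kr)^{-1/2}\,m(2^kr).
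\]
Starting from $m\le1$, three applications of this inequality give in turn
$m(r)\le Cr^{1/2}$, then $m(r)\le Cr\log(4/r)$, and then $m(r)\le Cr$.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{sec:low}

The main task left is to show that $f'(x)>0$ at low levels. This must use optimality,
since for the fair coin $f$ is decreasing. We prove a local limit estimate under an
exponential change of measure. Write $L_\mu(z)=\E e^{-zX_\mu}$. We need two classical
facts: the first follows from Kolmogorov's series for the law of $\sup|B|$, and the second
from the Airy series for $L_\U$.

\begin{Lem}[Kolmogorov; Rice \cite{Rice}, see {\cite[Section 20]{Janson}}]\label{lem:known}
There are $C_0,\gamma>0$ such that $\Prob(\sup|B|\le y)\ge e^{-C_0/y^2}$ for all $y>0$,
and $\log L_\U(s)\sim-\gamma s^{2/3}$ as $s\to\infty$.
\end{Lem}

Let $\mu$ be least favourable at a small level $\alpha$, with quantile $x$, and drop the
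subscript $\mu$. In this section constants do not depend on $\alpha$ or $\mu$. The first
fact shows that $x\to0$ as $\alpha\to0$. With \eqref{eq:min} and Chernoff's bound, the two
facts give
\begin{equation}\label{eq:ball}
G(y)\ge e^{-C_0/y^2}\quad(y>0),\qquad G(x)\le G_\U(x)\le e^{-c_0/x^2}.
\end{equation}
Put
\[
n=\lceil36/x^2\rceil,\qquad\theta=f(x)/G(x).
\]
Compare $\theta$ with the slopes of the concave function $\log G$ over $[x/2,x]$ and over
$[x,Kx]$, for a large constant $K$. By \eqref{eq:ball} this gives
$\theta\asymp x^{-3}\asymp n^{3/2}$.

By log-concavity, $e^{-\theta y}G(y)$ is largest at $y=x$. It is also at most
$e^{-\theta y}$. Since $L(\theta)=\theta\int_0^\infty e^{-\theta y}G(y)\,dy$, we obtain
\begin{equation}\label{eq:L}
e^{-Cn}\le e^{-\theta x}G(x)\le L(\theta)\le Cn\,e^{-\theta x}G(x).
\end{equation}

Call the intervals $[j/n,(j+1)/n)$ \emph{cells}, and call a union of three consecutive
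cells a \emph{block}.

\begin{Lem}\label{lem:spread}
For small $\alpha$ there are $k\ge cn$ disjoint blocks, each of mass at most $C/n$, whose
middle cells have mass at least $c/n$.
\end{Lem}

\begin{proof}
Let $M$ be a large integer, and call a cell heavy if its mass is at least $1/(Mn)$.
Suppose that at most $n/M$ cells are heavy. Let $T$ consist of the points of $(0,1)$ that
are left ends of heavy cells or multiples of $M/n$. Then $|T|\le2n/M$, and the gaps of
$T\cup\{0,1\}$ have lengths between $1/n$ and $M/n$. The product formula for the density
of $(B_t)_{t\in T}$ shows that
\[
E=\{|B_t|\le n^{-1/2}\text{ for all }t\in T\}\quad\text{satisfies}\quad
\Prob(E)\ge(c/\sqrt M)^{2n/M+1}.
\]
On $E$, given the values on $T$, each $B_u$ has mean of modulus at most $n^{-1/2}$. Its
variance is at most $1/n$ on heavy cells, and at most $M/n$ on the other cells, which have
total mass at most $1/M$. Hence $\E[X\mid E]\le3n^{-1/2}\le x/2$, and so
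$G(x)\ge\Prob(E)/2$. For a large absolute $M$ and all large $n$ this contradicts
\eqref{eq:ball}.

So more than $n/M$ cells are heavy, and at least $(n/M-2)/3$ of them are the middle cells
of disjoint blocks. Keep the lighter half of these blocks.
\end{proof}

\begin{Lem}\label{lem:fourier}
For small $\alpha$,
\[
\int_\R\tau^2\,\frac{|L(\theta(1+i\tau))|}{L(\theta)}\,d\tau\le Cn^{-3/2}.
\]
\end{Lem}

\begin{proof}
Condition on the path outside the $k$ blocks of Lemma \ref{lem:spread}. After Brownian
scaling, the pieces inside are independent bridges $\beta_j$ on $[0,3]$, from $y_j$ to
$y_j'$. We have $\theta X=Y_0+\sum_{j=1}^kY_j$, where $Y_0\ge0$ is determined by the
conditioning and $Y_j=\int|\beta_j|\,d\nu_j$. As $\theta\asymp n^{3/2}$, the measures
$\nu_j$ satisfy $\nu_j([1,2])\ge c$ and $\nu_j([0,3])\le C$.

Let $\psi_j(\tau)$ be the conditional expectation of $e^{-(1+i\tau)Y_j}$, so that
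\[
L(\theta(1+i\tau))=\E\Big[e^{-(1+i\tau)Y_0}\prod_{j=1}^k\psi_j(\tau)\Big].
\]
Put $w_j=\exp((y_j'-y_j)^2/12)$. The increments $y_j'-y_j$ form a centred Gaussian vector
with covariance at most three times the identity, so $\E\prod_jw_j\le2^{k/2}$. We claim:
\begin{enumerate}[(a)]
\item $|\psi_j(\tau)|\le Cw_j|\tau|^{-1/4}$.
\item For each $\eta>0$ there is $K\ge1$ such that $\psi_j(0)\le\eta w_j$ whenever
$|y_j|\vee|y_j'|>K$.
\item If $|y_j|\vee|y_j'|\le K$, then $|\psi_j(\tau)|\le e^{-c_K(\tau^2\wedge1)}\psi_j(0)$.
\end{enumerate}

Claim (a) follows from Lemma \ref{lem:block}. Claim (b) is trivial for large $K$ if
$|y_j'-y_j|\ge K/2$. Otherwise $\min|\beta_j|\ge K/4$, and hence $Y_j\ge cK$, with
probability tending to one as $K\to\infty$.

For (c), use \eqref{eq:CM} with $h$ a tent supported on $[1/2,5/2]$. The event
\[
\{0\le Z\le1,\quad R>0\text{ on }[1/2,5/2],\quad\sup|R|\le K+1\}
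\]
has probability at least $c_K$, by the Cameron--Martin theorem. On it $Y_j\le C_K$, and
$Y_j$ is affine in $Z$ with slope at least $c$. Consider the conditional law of $Y_j$
weighted by $e^{-Y_j}$, a measure of total mass $\psi_j(0)\le1$. It therefore dominates
$c_K$ times a mixture of uniform laws on intervals of length at least $c$. The
characteristic function of such a mixture has modulus at most $1-c(\tau^2\wedge1)$, which
proves (c).

By (b), the event that $|y_j|\vee|y_j'|>K$ for at least $k/2$ indices contributes at most
$(2\eta)^{k/2}$. By \eqref{eq:L} we can fix $\eta$ so that this is at most
$e^{-n}L(\theta)$. Using (c) on the complement,
\[
|L(\theta(1+i\tau))|/L(\theta)\le e^{-n}+e^{-cn(\tau^2\wedge1)} .
\]
By (a) and \eqref{eq:L} the same ratio is at most $(C|\tau|^{-1/4})^k$. This is at most
$|\tau|^{-k/8}$ when $|\tau|$ exceeds some constant $\tau_0\ge2$. Integrate the first
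bound over $|\tau|\le\tau_0$ and the second over $|\tau|>\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Smoothness of $f$, the atoms at $0$ and $1$, and the two implications follow from Lemma
\ref{lem:smooth} and Propositions \ref{prop:first}, \ref{prop:finite} and
\ref{prop:diffuse}.

Let $\alpha>1/2$ and $h=\Phi^{-1}\circ G$. At $x$ we have $h>0$, $h'>0$ and $h''\le0$ by
Lemma \ref{lem:ehrhard}. Hence $f'=\Phi'(h)(h''-hh'^2)<0$ at $x$.

Let $\alpha$ be small. The function $e^{-\theta y}G(y)$ has Fourier transform
$L(\theta+i\xi)/(\theta+i\xi)$. Its second derivative at $x$ is
$e^{-\theta x}(f'(x)-\theta^2G(x))$, because $f(x)=\theta G(x)$. Fourier inversion,
\eqref{eq:L} and Lemma \ref{lem:fourier} give
\[
\Big|\frac{f'(x)}{\theta^2G(x)}-1\Big|
\le\frac{e^{\theta x}}{2\pi G(x)}\int_\R\tau^2|L(\theta(1+i\tau))|\,d\tau\le Cn^{-1/2}.
\]
Thus $f'(x)>0$ for all $\alpha$ below an absolute constant.

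It remains to prove convergence to $\U$. For $\nu\in\mathfrak P([0,1])$ and $s\ge1$ put
\[
S_\nu(s)=\int_\R\E\exp\Big(-s\int|y+B_u|\,\nu(du)\Big)dy .
\]
When $y$ has Lebesgue measure as its distribution, the law of the loop $y+B$ is invariant
under rotations of $\R/\mathbb Z$. Averaging over rotations and applying Jensen's
inequality gives $S_\nu(s)\ge S_\U(s)\ge2L_\U(s)/s$. On the other hand
$S_\nu(s)\le2sL_\nu(s)+Ce^{-s^2/4}$, by Anderson's inequality \cite{Anderson} for $|y|\le s$
and the Gaussian tail of $\sup|B|$ for $|y|>s$. Also $L_\nu(s)\ge e^{-s}$ for all
$s\ge0$. By Lemma \ref{lem:known}, therefore,
\begin{equation}\label{eq:lower}
\log L_\nu(s)\ge-\gamma s^{2/3}-o(\theta^{2/3})\quad\text{as }\theta\to\infty,
\text{ uniformly in $\nu$ and }0\le s\le\theta.
\end{equation}

Fix $t\in(0,1)$ and let $m=\mu([0,t])$. Decompose $B$ into $B_th_t$ and independent
bridges on $[0,t]$ and $[t,1]$. For suitable $\nu',\nu''$ this gives
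\[
L_\mu(\theta)\ge c\,\theta^{-1}L_{\nu'}\big(\theta m\sqrt t\big)\,
L_{\nu''}\big(\theta(1-m)\sqrt{1-t}\big).
\]
But \eqref{eq:L} and \eqref{eq:min} give
$L_\mu(\theta)\le Cne^{-\theta x}G_\U(x)\le CnL_\U(\theta)$. With \eqref{eq:lower} we
conclude that
\[
m^{2/3}t^{1/3}+(1-m)^{2/3}(1-t)^{1/3}\ge1-o(1)\qquad\text{as }\alpha\downarrow0.
\]
By H\"older's inequality the left-hand side is at most $1$, with equality only for $m=t$.
So $m\to t$. Hence $\mu\to\U$, and therefore $\P\to\U$.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:airy}

For the measure in Theorem \ref{thm:2}, $\mu$ is uniform on $[p_0,1-p_1]$. By Proposition
\ref{prop:first} we may assume $p_0,p_1>0$, and it suffices to show that the profile is
never constant on this interval. Put $\ell=1-p_0-p_1$ and
$V_s=\sqrt{2/\ell}\,B_{p_0+\ell s}$. Fix $x>0$, and let $\phi(s)$ now denote the density at
$x$ of $\E[\,|V_s|;\int_0^1|V|\in\cdot\,]$. We must show that $\phi$ is not constant on
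$(0,1)$. Constants may depend on $p_0$, $p_1$ and $x$.

We expand $\phi$ in a double series and continue it to the ray $\arg s=30^\circ$. There
its terms oscillate with widely separated frequencies. As in gap theorems of Fabry type,
a single term can then be isolated.

\subsection{An Airy expansion}
Let $-a_1>-a_2>\cdots$ be the zeros of $\Ai'$. We use the following facts from
\cite[Section 10.4]{AS}: $a_1>1$, $a_2>3a_1$, $a_j\asymp j^{2/3}$ and
$a_{j+1}-a_j\asymp a_j^{-1/2}$. Further, $|\Ai|\le1$ on $\R$ and $\Ai>0$ on
$[-a_1,\infty)$. The function $I(y)=\int_y^\infty\Ai$ is bounded and tends to $1$ at
$-\infty$.

The functions $e_j(y)=\Ai(y-a_j)$ form an orthogonal basis of $L^2(0,\infty)$. They are
the Neumann eigenfunctions of $-\partial_y^2+y$, with eigenvalues $a_j$ and squared norms
$N_j=a_je_j(0)^2\ge N_1$. Put
\[
M_{jk}=\frac1{N_jN_k}\int_0^\infty ye_je_k\,dy .
\]
Since $\int ye_j^2\le a_jN_j$, we have $|M_{jk}|\le C\sqrt{a_ja_k}$. For $j\ne k$ let
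$W=e_j'e_k-e_je_k'$. Then
\[
W'=(a_k-a_j)e_je_k,\qquad
\Big(e_j'e_k'-\big(y-\tfrac{a_j+a_k}2\big)e_je_k\Big)'=-\tfrac{a_k-a_j}2\,W-e_je_k .
\]
Integrating the first identity against $y$ and the second against $1$ gives
$\int ye_je_k=-(a_j+a_k)e_j(0)e_k(0)/(a_j-a_k)^2$. In particular
\begin{equation}\label{eq:M}
|M_{j1}|\ge c\,a_j^{-2}\qquad(j\ge2).
\end{equation}

Let $b_0=\ell/(4p_0)$ and $b_1=\ell/(4p_1)$. For $\rho\neq0$ with $|\arg\rho|\le43^\circ$
define
\begin{equation}\label{eq:cj}
c_j(\rho)=\int_0^\infty e^{-b_0y^2/\rho^2}e_j(y)\,dy
=I(-a_j)+\int_0^\infty I(y-a_j)\,d\big(e^{-b_0y^2/\rho^2}\big),
\end{equation}
and define $d_j(\rho)$ in the same way with $b_1$. These functions are analytic, and by
the second expression they are bounded uniformly in $j$ and $\rho$.

The law of $V$ is that of a diffusion with generator $\partial_y^2$, started from Lebesgue
measure and weighted by a multiple of $\exp(-b_0V_0^2-b_1V_1^2)$. For $\rho>0$ the
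operator $-\partial_y^2+\rho^3|y|$ has even eigenfunctions $e_j(\rho|y|)$, with eigenvalues
$\rho^2a_j$. So the Feynman--Kac formula gives, for $0<s<1$,
\[
\E\big[|V_s|\,e^{-\rho^3\int_0^1|V|}\big]
=c\,\rho^{-2}\sum_{j,k\ge1}M_{jk}\,c_j(\rho)d_k(\rho)\,e^{-\Lambda_{jk}\rho^2},
\qquad\Lambda_{jk}=a_js+a_k(1-s).
\]
Both sides are analytic for $|\arg\rho|<30^\circ$. On the line $\Re\rho^3=1$ we have
$\Re\rho^2\ge|\rho|^2/2$, so the Laplace transform can be inverted term by term. Up to a
nonzero constant factor,
\begin{equation}\label{eq:series}
\phi(s)=\sum_{j,k\ge1}M_{jk}T_{jk}(\Lambda_{jk}),\qquad
T_{jk}(\Lambda)=\int_\Gamma c_j(\rho)d_k(\rho)\,e^{x\rho^3-\Lambda\rho^2}d\rho .
\end{equation}
By Cauchy's theorem we may let $\Gamma$ run inside $|\arg\rho|\le43^\circ$, from infinity
in direction $-40^\circ$ to infinity in direction $40^\circ$. Then each $T_{jk}$ is entire.

\begin{Lem}\label{lem:saddle}
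Put $\kappa=4/(27x^2)$. There is $\epsilon>0$ such that, for $|\Lambda|\ge1$ and uniformly
in $j,k$:
\begin{enumerate}[(a)]
\item $|T_{jk}(\Lambda)|\le C|\Lambda|^{-1/2}e^{-\kappa\Re\Lambda^3}$ if
$|\arg\Lambda-30^\circ|\le\epsilon$;
\item $|T_{jk}(\Lambda)|\le Ce^{-c|\Lambda|^3}$ if $|\arg\Lambda|\le30^\circ-\epsilon$.
\end{enumerate}
Moreover, if $j\to\infty$ and $\Lambda/a_j\to s_0\ne0$ with $\arg s_0=30^\circ$, then
$|\Lambda|^{1/2}e^{\kappa\Lambda^3}T_{j1}(\Lambda)$ has a nonzero limit, determined by
$s_0$.
\end{Lem}

\begin{proof}
Substitute $\rho=2\Lambda v/(3x)$. The exponent in \eqref{eq:series} becomes
\[
-\kappa\Lambda^3+\kappa\Lambda^3Q(v),\qquad Q(v)=(v-1)^2(2v+1).
\]
Let $v$ follow a contour with three pieces. It comes in along the ray of direction
$-70^\circ$ issuing from $(1-i)/2$, follows the segment from $(1-i)/2$ to $1$, and leaves
along the ray of direction $10^\circ$ issuing from $1$. On it
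$-70^\circ\le\arg v\le10^\circ$, so it is admissible in case (a) when $\epsilon\le3^\circ$.

For $v=v_1+iv_2$ we have $\Im Q=2v_2(3v_1(v_1-1)-v_2^2)$, which is positive on the contour
except at $v=1$. The limits of $\arg Q$ at $v=1$ are $90^\circ$ and $20^\circ$, and its
limits at infinity are $150^\circ$ and $30^\circ$. Hence $\Im Q\ge c|Q|$. As
$\arg\Lambda^3$ is within $3\epsilon$ of $90^\circ$, for small $\epsilon$ we get
\[
\Re(\Lambda^3Q(v))\le-c|\Lambda|^3|v-1|^2 .
\]
This proves (a).

For the last claim put $v=1+|\Lambda|^{-3/2}y$ and use dominated convergence. For fixed
$y$ we have $\rho/a_j\to z_0=2s_0/(3x)$. Rescaling the variable in \eqref{eq:cj} by $a_j$
shows that $c_j(\rho)\to e^{-b_0/z_0^2}$, while $d_1(\rho)\to I(-a_1)>0$. The remaining
integral is $\int e^{3i\kappa y^2}dy$, from direction $225^\circ$ to direction $10^\circ$.
It equals $e^{i\pi/4}\sqrt{\pi/(3\kappa)}\ne0$.

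For (b), integrate over the line $\Re\rho^3=r|\Lambda|^3$, $|\arg\rho|<30^\circ$. Every
such line represents $T_{jk}$ for $\Lambda>0$, and hence for $|\arg\Lambda|<30^\circ$ by
analytic continuation. On it $|\rho|\ge r^{1/3}|\Lambda|$ and
$\Re(\Lambda\rho^2)\ge|\Lambda||\rho|^2\sin\epsilon$. So the real part of the exponent is
at most
\[
\big(xr-\tfrac12r^{2/3}\sin\epsilon\big)|\Lambda|^3-\tfrac12|\rho|^2\sin\epsilon ,
\]
and it remains to choose $r$ small.
\end{proof}

\subsection{Isolating one term}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Suppose that $\phi$ is constant on $(0,1)$. Let
\[
\Omega=\{s:\ 1/5\le|s|\le1/3,\ 0\le\arg s\le30^\circ\}.
\]
On $\Omega$ we have $|1-s|\ge2/3$ and $-15^\circ<\arg(1-s)\le0$. Hence
$\Re\Lambda_{jk}>1$, $|\Lambda_{jk}|\asymp a_j+a_k$ and
$-15^\circ<\arg\Lambda_{jk}\le30^\circ-ca_k/|\Lambda_{jk}|$. Lemma \ref{lem:saddle} gives
\begin{equation}\label{eq:decay}
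|T_{jk}(\Lambda_{jk})|\le C\exp\big(-c\,a_k(a_j+a_k)^2\big)\qquad\text{on }\Omega.
\end{equation}
So the series \eqref{eq:series} converges uniformly on $\Omega$. Its sum is holomorphic
inside and constant on the real edge. By Schwarz reflection it is constant on $\Omega$.

Use the variable $w=s^3$. Let $\Sigma$ be the segment from $i/100$ to $3i/100$, with
midpoint $w_0$. It corresponds to part of the edge $\arg s=30^\circ$. For large $J$ put
$R=a_J$ and define the linear functional
\[
\mathcal I[g]=R^{11/10}\int_\Sigma g\,
\exp\big(\kappa\Lambda_{J1}^3+R^{11/5}(w-w_0)^2\big)\,dw .
\]
Write $\mathcal I_{jk}=\mathcal I[T_{jk}(\Lambda_{jk})]$. Since the sum is constant,
\begin{equation}\label{eq:contr}
\sum_{j,k}M_{jk}\mathcal I_{jk}=O(|\mathcal I[1]|).
\end{equation}
On $\Sigma$ the factor $R^{11/10}\exp(R^{11/5}(w-w_0)^2)$ is a Gaussian kernel that
concentrates at $w_0$. By Lemma \ref{lem:saddle} and dominated convergence,
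$R^{1/2}\mathcal I_{J1}$ has a nonzero limit. With \eqref{eq:M} this gives
\begin{equation}\label{eq:main}
|M_{J1}\mathcal I_{J1}|\ge cR^{-5/2}.
\end{equation}
We show that everything else in \eqref{eq:contr} is $O(\exp(-cR^{7/10}))$.

On $\Sigma$ we have $\Re\Lambda_{J1}^3\le CR^2$. So by \eqref{eq:decay}, for a large
constant $K$, the terms with $a_k(a_j+a_k)^2>KR^2$ contribute $O(e^{-R^2})$ in total. In
the remaining terms $a_j,a_k\le CR$. Their number and their coefficients are thus
polynomial in $R$, and it suffices to bound each $\mathcal I_{jk}$. For these terms
$\Lambda_{jk}^3=a_j^3w+O(R^2)$ near $\Sigma$.

When we \emph{shift}, we move $\Sigma$ horizontally by $R^{-4/5}$, to the left if $j<J$
and to the right if $j>J$. In the rectangle swept out, Lemma \ref{lem:saddle} gives
\begin{equation}\label{eq:rect}
\big|T_{jk}(\Lambda_{jk})e^{\kappa\Lambda_{J1}^3}\big|
\le C\exp\big(-\kappa|R^3-a_j^3|\,|\Re w|+CR^2\big).
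\end{equation}
Here we used that case (b) of the lemma occurs only if $a_j\le Ca_k$, and then
$a_j^3=O(R^2)$. The two horizontal sides therefore contribute $O(\exp(-cR^{11/5}))$,
because of the Gaussian factor. On the shifted segment
$|\exp(R^{11/5}(w-w_0)^2)|\le\exp(R^{3/5})$. There are three cases.

\emph{Case 1: $a_j\le0.9R$.} We shift. By \eqref{eq:rect},
$\mathcal I_{jk}=O(\exp(-cR^{11/5}))$. A shift to the left gives the same bound for
$\mathcal I[1]$.

\emph{Case 2: $a_j>0.9R$ and $k\ge2$.} Now $a_k$ is bounded and Lemma \ref{lem:saddle}(a)
applies. We do not shift. On $\Sigma$,
\[
\Re(\Lambda_{jk}^3-\Lambda_{J1}^3)=3(a_j^2a_k-R^2a_1)\Re\big(s^2(1-s)\big)+O(R)\ge cR^2,
\]
since $a_2>3a_1$ and $45^\circ\le\arg(s^2(1-s))\le60^\circ$. So
$\mathcal I_{jk}=O(e^{-cR^2})$.

\emph{Case 3: $a_j>0.9R$, $k=1$ and $j\ne J$.} Lemma \ref{lem:saddle}(a) applies again,
and
\[
\Lambda_{J1}^3-\Lambda_{j1}^3=(R^3-a_j^3)w+O(R\,|R-a_j|).
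\]
We shift. On the shifted segment the real part of this expression is at most
$-cR^{6/5}|R-a_j|$. Since $|R-a_j|\ge cR^{-1/2}$, we get
$\mathcal I_{j1}=O(\exp(R^{3/5}-cR^{7/10}))$.

As $J\to\infty$, these bounds contradict \eqref{eq:contr} and \eqref{eq:main}. So $\phi$
is not constant.
\end{proof}

\section{Applications \& outlook}\label{sec:outlook}

Theorem \ref{thm:2} leaves the fair coin $\P^1$ as the only member of \eqref{eq:mixture}
that can be least favourable. Up to the median, one explicit competitor excludes it.

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{lem:uniform} the limit equals
$\max_\P q(\P,\alpha)-\max_\lambda q(\P^\lambda,\alpha)$. So it suffices to show that
$\P^1$ is not least favourable.

Put $\Psi=2\Phi-1$. For $\P^1$ we have $G_\mu(z/2)=\Psi(z)$. For
$\P=\frac38\delta_0+\frac14\delta_{1/2}+\frac38\delta_1$ we have
\[
X_\mu=\tfrac12\max\big(|B_{3/8}+B_{5/8}|,\ |B_{3/8}-B_{5/8}|\big).
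\]
The sum and the difference are independent, with variances $3/4$ and $3/16$. Hence
$G_\mu(z/2)=\Psi(2z/\sqrt3)\,\Psi(4z/\sqrt3)$. At $z=0.675$ this is less than
\[
\Psi(0.78)\Psi(1.56)<0.565\cdot0.882<1/2<\Psi(0.675).
\]
The function $z\Psi'(z)/\Psi(z)=(\int_0^1e^{z^2(1-t^2)/2}dt)^{-1}$ decreases from $1$. It
exceeds $0.8$ at $0.78$ and exceeds $0.4$ at $1.56$. Therefore
$\Psi(2z/\sqrt3)\Psi(4z/\sqrt3)/\Psi(z)$ is increasing on $(0,0.675]$, and so it is less
than $1$ there. Take $\alpha_1=\Psi(0.675)$.
\end{proof}

By Lemma \ref{lem:uniform}, $N^{-1/2}\max_\P q(\P,\alpha)$ is asymptotically the smallest
radius of a distribution-free confidence ball centred at $\hat\P_N$. Theorem \ref{thm:1}
says where to look for it. Above the median it is attained only by finitely supported
laws, and for $\alpha\in(1/2,\alpha_1]$ none of these is the fair coin. For
$\alpha\le\alpha_0$ it is attained by no law whose support has a gap.

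\begin{Rem}
When $f'(x)>0$, Proposition \ref{prop:diffuse} and \eqref{eq:ehrenfest} show that $\phi''$
is locally bounded. Hence $\phi''=0$ almost everywhere on the set where $\phi$ is maximal,
and the density of a least favourable $\mu$ satisfies
\[
\frac{d\mu}{du}=-\frac{\zeta(u)}{f'(x)}\qquad\text{almost everywhere on }\supp\mu .
\]
This fixed point equation takes the place of the constant density in \eqref{eq:mixture}.
\end{Rem}

Theorem \ref{thm:1} gives no conclusion about discreteness when $f'(x)=0$, and we have not
computed $\alpha_0$. We expect a single critical level in $[\alpha_0,1/2]$, at which the
quantile crosses the mode, and we expect the number of atoms to diverge as $\alpha$
decreases to it. Neither statement is proved here. We also do not know whether least
favourable measures must be symmetric about $1/2$.

\end{document}
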